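\documentclass[reprint,aps,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{Thermodynamic cost per step of Turing machines under few-body control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Landauer's bound on the heat of a computation is limited by the memory used, and does not grow with the running time. We ask what each step costs when a given machine is run step by step, with no additional memory, by a process of order $r$. This means a process tuned to the Gibbs weights of a Hamiltonian whose terms each involve at most $r$ memory cells, together with the head. We prove that every one-tape Turing machine (TM) with $m$ head states, however irreversible, can be run in this way for arbitrarily close to $(kT\ln m)/r$ per step, plus a one-time cost for each cell visited. The bound is exact: for each $m$, one machine attains it for all $r$. In contrast, there is a two-tape TM whose worst-case cost per step stays above a positive constant for all $r$. For synchronous networks with alphabet $A$ on an arbitrary finite graph, the cost per step is at most $kT\ln|A|$ times a fractional isoperimetric number of the graph. This value is attained on every graph, for suitable large alphabets. Finally, we give a one-tape TM whose worst-case cost per step remains positive with any finite amount of hidden memory per cell, provided that each step acts within a bounded distance of the pointer. All of our lower bounds hold on ensembles of runs that lose no information.
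\end{abstract}

\maketitle

\section{Introduction}

Does a computer have to dissipate heat in proportion to the number of steps that it takes? Landauer's analysis of erasure suggested that it does~\cite{landauer}. Bennett showed that this cost can be avoided by replacing the computer with a logically reversible one, which uses more memory or more time~\cite{bennett73,bennett89}. This leaves open what it costs to run a \emph{given} machine, whose steps are in general logically irreversible.

Kolchinsky and Wolpert studied that question for Turing machines (TMs), using stochastic thermodynamics~\cite{kw}. They described a physical realization by its \emph{heat function}, the heat released on each input. They characterized the possible heat functions and related them to Kolmogorov complexity. Their realizations carry out a whole computation at once, using arbitrary Hamiltonians, so the number of steps plays no role. They closed with two questions. How do heat and entropy production (EP) depend on the number of steps, when a TM is run step by step under constraints on its couplings? And how are the costs related to the physical complexity of the driving, such as a need for many-body interactions?

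The two questions are linked. A machine confined to $n$ cells can lose only $O(n)$ bits, however long it runs. Almost everything that it overwrites during a long run is therefore redundant, being determined by the rest of its memory. A process that is sensitive to the whole memory can exploit this redundancy, while a process that is sensitive to only a few cells at a time may fail to notice it. The heat per step measures how well a machine can hide its redundancy from such a process. In this paper we determine how large this heat can be.

\subsection{Summary of results}

We say that a realization of one step has \emph{order} $r$ if it is tuned to the Gibbs weights of an $r$-body Hamiltonian (Sec.~\ref{sec:order}). The $r$ cells in a term can be arbitrarily far apart, and each term may also involve the head. We write $kT\,\eta_r$ for the infimum of the heat per step at order $r$, on the worst runs of the machine, after a one-time charge for each cell visited. We prove four results. In the first three, the physical system has no memory beyond that of the machine.

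\vspace{4pt}
\noindent(1) Over all one-tape TMs $M$ with $m$ head states and any tape alphabet,
\begin{equation}
\max_M\ \eta_r(M)=\frac{\ln m}{r}.
\label{eq:intro1}
\end{equation}
The upper bound uses only the cells within distance $r$ of the pointer. Thus a one-tape TM need not be made logically reversible for its heat per step to become arbitrarily small.

\vspace{4pt}
\noindent(2) Consider synchronous networks $F$ with alphabet $A$ on a finite wiring graph $G$, such as cellular automata. Then
\begin{equation}
\max_F\ \eta_r(F)\le\Phi_r(G)\ln|A|,
\label{eq:intro2}
\end{equation}
with equality, for every $G$ and $r$, for infinitely many alphabet sizes. Here $\Phi_r(G)$ is the value of a linear program that compares sets of at most $r$ cells with their boundaries. Per cell, it decays as $r^{-1/d}$ on large $d$-dimensional lattices and does not decay on large expanders.

\vspace{4pt}
\noindent(3) There is a two-tape TM with $\inf_r\eta_r>0$. One-tape and two-tape TMs compute the same functions, but they obey different thermodynamic laws.

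\vspace{4pt}
\noindent(4) Suppose that the hardware may keep $b$ bits in each cell and in the head, and that each step acts within distance $R$ of the pointer. There is a one-tape TM which, for all finite $b$ and $R$, has inputs on which every such device releases heat in proportion to the number of steps.
\vspace{4pt}

Sections~\ref{sec:machines} and~\ref{sec:physics} define the machines and their realizations. Sections~\ref{sec:one}--\ref{sec:hidden} present the four results in turn, and Sec.~\ref{sec:discussion} discusses their scope. Proofs are in the appendices.

\subsection{Prior work on constrained realizations}

Zurek's bound and its rigorous versions concern the overall map from input to output~\cite{zurek,kw,k23}. Tradeoffs between time, space and erasure have been studied for reversible simulations, which change the machine~\cite{bennett89,lv,thumann}.

For a fixed machine, it is known that a local process produces entropy when it destroys correlations with the rest of the system~\cite{boyd,circuits}. An early argument that a modular universal TM dissipates in proportion to its running time appears in~\cite{matherat}. The work closest to ours is that of Ouldridge and Wolpert~\cite{ow}. They derived the EP of finite automata driven by a periodic process that sees only the current state and input symbol. For circuits, Condon \emph{et al.} optimize heat functions that depend on the inputs of single gates~\cite{condon}, and Yousef \emph{et al.} compare minimax costs of gates with those of the whole circuit~\cite{yousef}. In these analyses the logical operation fixes what the process can see. We instead let it see any $r$ cells jointly, and find the dependence on $r$.

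General bounds on EP under protocol constraints are given in~\cite{kw21}. Interactions can also lower the finite-time cost of erasure~\cite{rolandi}, and a tradeoff between range and dissipation is known for Gaussian steady states~\cite{gopal}. We know of no earlier determination of the heat per step of a class of machines as a function of order or range.

Several of our tools are borrowed. Proposition~\ref{prop:dual} is an instance of maximum-entropy duality~\cite{jaynes,schneidman}. Counting the crossings of a one-tape machine goes back to Hennie~\cite{hennie}. The comparison of boundary with volume underlies the Garden of Eden theorem~\cite{moore}, and our extremal networks are in the spirit of examples on nonamenable groups~\cite{ornstein,bartholdi}. We use the standard link between linear codes and $r$-wise independence~\cite{abi}. The exponent $1/d$ also occurs in a known bound for local classical codes~\cite{bpt}. The two-tape result relies on the monotone expanders of Bourgain and Yehudayoff~\cite{by}, which were connected to TM simulation in~\cite{dw}.

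\subsection{Notation}

We write $S$ for Shannon entropy and $I$ for mutual information, in nats unless stated otherwise. Expectation under a distribution $p$ is written $\langle\cdot\rangle_p$, and $Fp$ is the image of $p$ under a map $F$. We write $[n]=\{1,\dots,n\}$. The length of a binary string $x$ is $\ell(x)$, and its prefix Kolmogorov complexity is $K(x)$.

\section{Background on machines}
\label{sec:machines}

\subsection{Turing machines}

A TM has a head with $m$ states and one or two tapes. The cells of a tape are indexed by $\ZZ$ and hold symbols from a finite alphabet $A$, with all but finitely many cells blank. Each tape has a pointer. A \emph{configuration} $c$ lists the head state, the pointers and the tape contents.

In one step, the head reads the symbols under the pointers, rewrites them, changes its state, and moves each pointer by at most one cell. The machine halts if its rule is undefined for the state and symbols read. This defines a partial \emph{update map} $F$ on configurations. A \emph{run} is a sequence $c_0,\dots,c_t$ with $c_{s+1}=F(c_s)$.

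When a one-tape TM is run on a binary input $x$, the input occupies cells $1,\dots,\ell(x)$, the pointer is at cell $1$, and the head is in a start state. If the machine halts with a binary string $y$ on an otherwise blank tape, then $y$ is its output.

\subsection{Networks of cells}

A \emph{wiring graph} $G$ is a directed graph on $n$ cells that specifies which cells each cell may read. Every cell may read itself. For a set $B$ of cells, $\Gamma(B)\supseteq B$ is the set of cells read by members of $B$, and $\partial B=\Gamma(B)\setminus B$ is its boundary. A \emph{network} on $G$ is an update map $F:A^n\to A^n$ in which the new symbol of each cell $v$ depends only on the old symbols in $\Gamma(\{v\})$. Different cells may follow different rules.

\section{Background on statistical physics}
\label{sec:physics}

\subsection{Physical setup}

We consider a system whose states are the configurations of a machine, coupled to a heat bath at temperature $T$. One period of a driving protocol carries out one application of $F$. Let $kT\,q(c)$ be the expected heat released during a period that starts in $c$.

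We use Proposition 1 of~\cite{kw}. For a partial map $F$ on a countable set and a real function $q$ with the same domain, it says that three conditions are equivalent. The first is the second law,
\begin{equation}
\langle q\rangle_p\ge S(p)-S(Fp)
\label{eq:second}
\end{equation}
for all distributions $p$ on the domain of $F$. The second is
\begin{equation}
\sum_{c:F(c)=c'}e^{-q(c)}\le1\qquad\text{for all }c'.
\label{eq:kraft}
\end{equation}
The third is that some physical process carries out $F$ with heat function $kT\,q$. That process is idealized, and may be quasistatic and pass through auxiliary states.

We therefore call any $q$ that obeys Eq.~\eqref{eq:kraft} a \emph{realization} of $F$. Note that $q\ge0$. The difference between the two sides of Eq.~\eqref{eq:second} is the EP of the step.

\subsection{Realizations of order $r$}
\label{sec:order}

Let $r\ge1$. A function $U$ of configurations is \emph{$r$-body} if $U=\sum_BU_B$, where $B$ ranges over sets of at most $r$ cells. The term $U_B$ depends only on the symbols in $B$ and, for a TM, on the head state and pointers. At each configuration only finitely many terms may be nonzero. A realization has \emph{order} $r$ if
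\begin{equation}
q(c)=U(c)+W(F(c))
\label{eq:order}
\end{equation}
for some $r$-body function $U$ and some arbitrary function $W$.

Among distributions on the predecessors of a given configuration, EP is minimized by the one proportional to $e^{-q}$, which is called the \emph{prior} of the process~\cite{kw}. Equation~\eqref{eq:order} says that the prior has the Gibbs weights of the $r$-body Hamiltonian $kT\,U$.

For example, let the system relax under $kT\,U$ among the configurations that share a successor, and then compress them quasistatically onto that successor. This gives Eq.~\eqref{eq:order} with $W=\ln Z_U$, where
\begin{equation}
Z_U(c')=\sum_{c:F(c)=c'}e^{-U(c)}.
\label{eq:Z}
\end{equation}
Taking $W=0$, the class also contains every process whose heat is a sum over modules that each depend on at most $r$ cells. It contains every process that inspects at most $r$ cells per step as well, even if they are chosen adaptively.

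We define the \emph{heat per step} $\eta_r$ of a machine as the infimum of all $\eta\ge0$ for which some realization of order $r$ and some constant $C$ satisfy
\begin{equation}
\sum_{s<t}q(c_s)\le\eta\,t+C\nu
\label{eq:rate}
\end{equation}
on every run. Here $\nu$ is the number of cells visited, and $\nu=n$ for a network. For runs confined to a fixed set of cells the total drop in entropy is bounded, so any heat that grows with $t$ is EP.

Write $p'\sim_rp$ if the two distributions give the same joint law to the head state, the pointers and any $r$ cells. The following result, proved in Appendix~\ref{app:dual}, replaces Eq.~\eqref{eq:second} at order $r$.

\begin{proposition}
\label{prop:dual}
For any finitely supported $p$ on the domain of $F$, the infimum of $\langle q\rangle_p$ over realizations of order $r$ equals
\begin{equation}
\max\big\{S(p')-S(Fp):\ p'\sim_rp,\ Fp'=Fp\big\}.
\label{eq:dual}
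\end{equation}
\end{proposition}

In words, the process must pay the Landauer cost of the most random ensemble that it cannot tell apart from the true one. We will use the following special case.

\begin{lemma}
\label{lem:overwrite}
Let $z$ be a component, with $k_z$ possible values, of the symbol in a fixed cell. Suppose that $F(c)$ is unchanged by altering $z$, for all $c$ in the finite support of $p$. Suppose also that for any set of at most $r$ cells that includes this cell, $z$ is uniform and independent of the joint state of the head, the pointers and the other contents of those cells. Then $\langle q\rangle_p\ge\ln k_z$ for every realization of order $r$.
\end{lemma}

\begin{proof}
Obtain $p'$ from $p$ by redrawing $z$ uniformly and independently. Then $p'\sim_rp$, $Fp'=Fp$, and $S(p')-S(Fp')\ge\ln k_z$.
\end{proof}

\section{One-tape machines}
\label{sec:one}

\subsection{The exact heat per step}

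\begin{theorem}
\label{thm:one}
(a) For every one-tape TM $M$ with $m$ head states and every $r\ge1$,
\[
\eta_r(M)\le\frac{\ln m}{r}.
\]
The bound holds using translation-invariant realizations in which $q$ depends only on the head state and the symbols within distance $r$ of the pointer.

(b) For every $m$ there is a one-tape TM with $m$ head states for which equality holds for all $r\ge1$.
\end{theorem}

To see why (a) should hold, cut the tape into blocks of $r$ cells. A block can keep losing information only if it keeps receiving some. It receives at most $\ln m$ each time the pointer enters it. On average over the $r$ ways of placing the cuts, the pointer enters a block at most once in $r$ steps.

Appendix~\ref{app:block} turns this into a bound on each individual run. We assign to each state of a block its discounted occupation weight $w$ in a fictitious process, where the head enters the block in a random state again and again. The Hamiltonian is essentially $-kT\sum\ln w$, summed over blocks and averaged over the placements of the cuts. We call the result the \emph{block realization}. Along any run its heat telescopes, leaving a charge close to $kT\ln m$ for each crossing of a cut. It requires no knowledge of the input distribution, and it uses the same protocol at every step.

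The machine in (b) is given in Appendix~\ref{app:extremal}. It sweeps over $r+1$ cells, and at each turn it overwrites an old checksum of the other $r$ cells. The checksum is redundant, but no $r$ cells reveal this.

\subsection{Comparison with the coin-flipping realization}

The term $C\nu$ in Eq.~\eqref{eq:rate} can be made explicit, at the price of a larger constant in front of $t/r$.

\begin{proposition}
\label{prop:coin}
Every one-tape TM $M$ has, for each $r$, a realization as in Theorem~\ref{thm:one}(a) with the following property. If $M$ halts on input $x$ after $t$ steps with output $y$, then the total heat $Q(x)$ obeys
\begin{equation}
\frac{Q(x)}{kT\ln2}\le\ell(x)-K(y)+O\!\left(\frac{t+\ell(x)}{r}+\log2r\right).
\label{eq:coin}
\end{equation}
The implied constant does not depend on $x$ or $r$.
\end{proposition}

For a universal prefix TM, $kT\ln2\,[\ell(x)-K(y)]$ is the heat of the coin-flipping realization of~\cite{kw}, up to an additive constant. That realization is thermodynamically reversible on random programs, but its heat function is uncomputable. By Eq.~\eqref{eq:coin}, a realization specified by a finite table does at least as well, up to the displayed error. The proof is in Appendix~\ref{app:block}.

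\section{An isoperimetric law for networks}
\label{sec:net}

The factor $1/r$ in Theorem~\ref{thm:one} is a ratio of boundary to volume. For a general wiring graph $G$, we define
\begin{equation}
\Phi_r(G)=\max\sum_v\rho_v ,
\label{eq:Phi}
\end{equation}
where the maximum is over $\rho\in[0,1]^n$ such that
\begin{equation}
\sum_{v\in\Gamma(B)}\rho_v\le|\partial B|\qquad\text{whenever }|B|\le r.
\label{eq:feasible}
\end{equation}
One can think of $\rho_v$ as the fraction of its content that cell $v$ discards in each step. Equation~\eqref{eq:feasible} says that enough remains in $\Gamma(B)$ to refill $B$ with symbols that look random.

\begin{theorem}
\label{thm:net}
Let $G$ be any wiring graph and $r\ge1$.

(a) Every network $F$ on $G$ with alphabet $A$ obeys $\eta_r(F)\le\Phi_r(G)\ln|A|$.

(b) There is an integer $a$ such that, for every sufficiently large finite field $\FF$, some network on $G$ with alphabet $\FF^a$ attains this bound.
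\end{theorem}

The proof is in Appendix~\ref{app:net}. The extremal network is built from a solution of the linear program, and the optimal realization from a solution of its dual.

If $G$ is vertex-transitive, averaging over its symmetries shows that $\rho$ can be taken constant. Hence
\begin{equation}
\frac{\Phi_r(G)}{n}=\min_{1\le|B|\le r}\frac{|\partial B|}{|\Gamma(B)|}.
\end{equation}
On a nearest-neighbor ring with $n\ge r+2$, this equals $2/(r+2)$. Next take a sufficiently large $d$-dimensional torus in which each cell reads the surrounding cube of $3^d$ cells, and let $r=L^d$. By the Brunn--Minkowski inequality the minimum is attained by a cube, so it equals
\begin{equation}
1-\Big(\frac{L}{L+2}\Big)^{d}\ \sim\ 2d\,r^{-1/d}.
\end{equation}
Finally, on any graph with $|\partial B|\ge\epsilon|B|$ for all $|B|\le r$, the constant $\rho_v=\epsilon/(1+\epsilon)$ is feasible. On an expander, the worst-case heat per cell update therefore stays bounded below even when $r$ is proportional to $n$.

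The alphabet in Theorem~\ref{thm:net}(b) depends on $G$ and $r$. This dependence can be removed if cells may read their second neighbors. For an undirected graph $G$, let $G^2$ be the wiring graph in which each cell reads all cells within distance two.

\begin{proposition}
\label{prop:fixed}
For every $\Delta$ and $\epsilon>0$ there is an alphabet $A$ such that, for every undirected $G$ with $n$ cells and degree at most $\Delta$, and for every $r$,
\[
\Phi_r(G)-\epsilon n\le\max_{F\text{ on }G^2}\frac{\eta_r(F)}{\ln|A|}\le(\Delta+1)\,\Phi_r(G).
\]
The upper bound holds for all alphabets.
\end{proposition}

This is proved in Appendix~\ref{app:codes}. It gives a criterion for any family of undirected graphs of bounded degree. As $r\to\infty$, the heat per cell update tends to zero for each alphabet, uniformly over the family and over rules of range two, if and only if $\sup_G\Phi_r(G)/n\to0$.

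\section{Two-tape machines}
\label{sec:two}

A second tape allows data to be copied between regions whose relative position keeps changing. This is enough to reproduce the wiring of an expander in linear time.

\begin{theorem}
\label{thm:two}
There are a two-tape TM $M$ and a constant $\kappa>0$ such that $\eta_r(M)\ge\kappa$ for all $r$. More precisely, for infinitely many $n$ there is an ensemble of periodic runs on $n+2$ cells of each tape, on which every realization of order $r\le n/8$ releases an expected heat of at least $\kappa\,kT$ per step, averaged over a period.
\end{theorem}

The proof is in Appendix~\ref{app:codes}. The machine stores a random word of a linear code in which any $n/8$ symbols are independent. It repeatedly erases a constant fraction of the symbols and computes a new codeword from the rest. No information is lost, yet every erased symbol costs as much heat as a fresh random one. To bring the heat per step of this machine below $\kappa\,kT$, the order must be proportional to the size of its memory.

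The lower bounds in Theorems~\ref{thm:one}, \ref{thm:net} and~\ref{thm:two} are proved one step at a time. They therefore hold even if a different realization of order $r$ is used at each step, chosen with full knowledge of the ensemble.

\section{Heat vs.\ hidden memory}
\label{sec:hidden}

So far, the physical state between steps has been the configuration of the machine. A device with spare memory could instead save the overwritten symbols, and try to remove them reversibly later. We now show that a bounded amount of such memory per cell does not always eliminate the cost per step.

A \emph{$(b,R)$-device} for a one-tape TM has a register of $b$ bits in each cell and in the head. The symbol of a cell is a function of its register, and likewise for the state of the head. The registers may start in any joint distribution that encodes the initial configuration. Each step of the TM is carried out without error by one operation on the head register and the registers within distance $R$ of the pointer. The operation may be stochastic and may change from step to step. It is decoupled from all other registers, so by the second law its expected heat is at least $kT$ times the drop in entropy of the registers on which it acts~\cite{boyd,circuits}. This is the locality constraint suggested in~\cite{kw}, with hidden degrees of freedom added.

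\begin{theorem}
\label{thm:hidden}
There are a one-tape TM and a constant $\kappa>0$ with the following property. For all $b,R\ge1$ there is a finitely supported input distribution on which the machine runs forever in bounded space and loses no information, while the heat $Q_t$ released by any $(b,R)$-device in $t$ steps obeys
\[
\liminf_{t\to\infty}\frac{\langle Q_t\rangle}{t}\ge\kappa\,kT\,(640\,bR)^{-(2b+1)}.
\]
\end{theorem}

The machine fills its tape with periodic patterns of shorter and shorter period, each overwriting the last. The later patterns take too few sweeps for the head to carry away the records of the earlier ones. These records must either accumulate in the hidden memory or be dissipated. The proof is in Appendix~\ref{app:hidden}.

\section{Discussion}
\label{sec:discussion}

We have determined the worst-case heat per step at order $r$ for one-tape TMs, and for networks with suitable alphabets on any graph. In both cases it is the rate at which information can enter a region of $r$ cells. This rate vanishes as $r$ grows for a single tape or a lattice, and it need not vanish for two tapes or an expander. Whether moderate many-body control can bring every machine of a given architecture close to thermodynamic reversibility, per step, is thus a question about its geometry.

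The results have limits. They concern the execution of a given machine, and another machine for the same function may do better. The order counts the cells on which the heat of a step jointly depends. It is not the number of bodies in an elementary coupling, since a slow controller with its own scratch space could assemble a realization of high order from few-body gates. Our upper bounds share the idealizations of~\cite{kw}, and they use tables whose size is exponential in $r$. They ignore the cost of building the controller and of running it in finite time.

Two questions seem especially natural. One is how much of the saving in Theorem~\ref{thm:one} survives if the Hamiltonian must be computable in time polynomial in $r$. The other is the optimal dependence on $b$ and $R$ in Theorem~\ref{thm:hidden}, for which we have no matching upper bound.

\appendix

\section{Proof of Proposition~\ref{prop:dual}}
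\label{app:dual}

Every configuration has finitely many predecessors. The distributions $p'$ with $Fp'=Fp$ therefore live on a common finite set, and form a compact convex set $\mathcal P$.

For a given $U$, Eq.~\eqref{eq:kraft} holds if and only if $W\ge\ln Z_U$ on the image of $F$. Apply the Gibbs variational principle to the predecessors of each configuration. This shows that the least expected heat for this $U$ is
\begin{multline*}
\langle U\rangle_p+\langle\ln Z_U\rangle_{Fp}\\
=\max_{p'\in\mathcal P}\big[S(p')-S(Fp)+\langle U\rangle_p-\langle U\rangle_{p'}\big].
\end{multline*}
The bracket is continuous and concave in $p'$. It is affine in $U$, which ranges over a finite-dimensional space once restricted to the finite set above. By the minimax theorem~\cite{sion}, the infimum over $U$ can be taken inside the maximum. The infimum of $\langle U\rangle_p-\langle U\rangle_{p'}$ is $0$ if $p'\sim_rp$, and $-\infty$ otherwise. This gives Eq.~\eqref{eq:dual}.\qed

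\section{The block realization}
\label{app:block}

\subsection{Proof of Theorem~\ref{thm:one}(a)}

Fix $\gamma,\theta\in(0,1)$ and a partition of $\ZZ$ into intervals of $r$ cells, called blocks. The \emph{state} $c_B$ of a block $B$ consists of its $r$ symbols and one further item. If the pointer is in $B$, this item is the head state together with the position of the pointer within $B$. Otherwise it is $\mathsf L$ or $\mathsf R$, according to whether the pointer is to the left or right of $B$.

Define a matrix $P$ on the finite set of block states, with these nonzero entries:
\begin{enumerate}
\item From a state that contains the pointer and is not halted, there is an entry $\gamma$ to the state of the block after one step.
\item From a state marked $\mathsf L$ (or $\mathsf R$), there is an entry $\theta/m$ to each of the $m$ states that have the same symbols and the pointer on the leftmost (or rightmost) cell.
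\end{enumerate}
All row sums are less than $1$. Given a strictly positive probability vector $u$, the vector $w=\sum_{j\ge0}uP^j$ is therefore finite, and
\begin{equation}
w=u+wP.
\label{eq:w}
\end{equation}
For $c'=F(c)$, define $q_0$ by
\begin{equation}
e^{-q_0(c)}=\prod_B\frac{w(c_B)\,P(c_B,c'_B)}{w(c'_B)},
\label{eq:q0}
\end{equation}
where the product is over the one or two blocks that contain the pointer in $c$ or in $c'$.

We check Eq.~\eqref{eq:kraft}. Fix $c'$, and let $B$ be the block that contains its pointer. A predecessor $c$ with its pointer in $B$ is determined by $c_B$, and contributes only the factor for $B$.

Now consider the predecessors with their pointer in the left neighbor $B^-$ of $B$. They all have the same $c_B$, namely the symbols of $c'_B$ marked $\mathsf L$, and they are distinguished by $c_{B^-}$. Their factors for $B^-$ sum to at most $(wP)(c'_{B^-})/w(c'_{B^-})\le1$. Together they thus contribute at most one copy of their common factor for $B$. The right neighbor is treated in the same way.

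Each value of $c_B$ has now been counted at most once, so
\[
\sum_{c:F(c)=c'}e^{-q_0(c)}\le\frac{(wP)(c'_B)}{w(c'_B)}\le1 .
\]

Let $c^*$ be a fixed configuration with a blank tape, and put $E(c)=-\sum_B\ln[w(c_B)/w(c^*_B)]$. This sum has finitely many nonzero terms, and $E$ is $r$-body. Blocks that are absent from Eq.~\eqref{eq:q0} do not change state in the step, so
\begin{equation}
q_0(c)=\ln\frac1\gamma+\chi(c)\ln\frac m\theta+E(c)-E(F(c)).
\label{eq:telescope}
\end{equation}
Here $\chi(c)$ is $1$ if the step moves the pointer to another block, and $0$ otherwise. It depends only on the head state, the pointer and the scanned symbol. Hence $q_0$ has order $r$.

Let $q$ be the average of $q_0$ over the $r$ possible partitions. It has order $r$, and it obeys Eq.~\eqref{eq:kraft} by convexity of the exponential. By Eq.~\eqref{eq:q0}, it is translation invariant and depends only on the head state and the symbols within distance $r$ of the pointer.

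Each step has $\chi=1$ for at most one partition. Along a run, the terms in $E$ telescope, and only visited blocks change state. Therefore
\[
\sum_{s<t}q(c_s)\le t\Big(\ln\frac1\gamma+\frac1r\ln\frac m\theta\Big)+\nu\ln\frac{\max w}{\min w}.
\]
Letting $\gamma$ and $\theta$ approach $1$ proves the claim.\qed

\subsection{Proof of Proposition~\ref{prop:coin}}

Take $\theta=1/2$ and $\gamma=1-1/(2r)$. After averaging over partitions, the first two terms of Eq.~\eqref{eq:telescope} contribute $O(t/r)$. It remains to bound $E(c_0)-E(c_t)$ for each partition.

Let $\mathcal I$ be the set of blocks that are visited or contain input. These blocks are consecutive, $|\mathcal I|\le(t+\ell(x))/r+2$, and no other block changes state.

In an initial configuration, all but at most two blocks lack the pointer and are entirely blank or entirely binary. The exceptional blocks have $O(r^2)$ possible layouts of blanks, input bits and pointer. We can therefore choose a rational $u$, computable from $r$ and $M$, with the following weights. An ordinary initial block with $j$ input bits has weight $\Omega(2^{-j})$, and an exceptional one has weight $\Omega(2^{-j}r^{-2})$. Since $w\ge u$,
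\[
-\sum_{B\in\mathcal I}\log_2w\big((c_0)_B\big)\le\ell(x)+O(|\mathcal I|+\log2r).
\]

Summing Eq.~\eqref{eq:w} over block states $\beta$ gives
\[
\sum_\beta w(\beta)\Big[1-\sum_{\beta'}P(\beta,\beta')\Big]=1 .
\]
The bracket is at least $1/2$ for states that are halted or lack the pointer, so these states have total weight at most $2$. The vector $w$ is rational and computable from $r$ and $M$. These states thus have a computable prefix code with lengths at most $2-\log_2w(\beta)$.

Every block of $c_t$ is in such a state. We can describe $y$ by giving $r$ and then the codewords of the blocks in $\mathcal I$, each followed by a bit that says whether it is the last. Hence
\[
K(y)\le-\sum_{B\in\mathcal I}\log_2w\big((c_t)_B\big)+O(|\mathcal I|+\log2r).
\]
Combining the two bounds gives Eq.~\eqref{eq:coin}.\qed

\section{Proof of Theorem~\ref{thm:one}(b)}
\label{app:extremal}

The head state is an element $h$ of $\ZZ_m$. There are two kinds of nonblank symbols.
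\begin{enumerate}
\item An \emph{inner} symbol holds an arrow and a list of four elements of $\ZZ_m$. On reading it, the machine adds the first element to $h$ and rotates the list by one place. It moves in the direction of the arrow, leaving the arrow reversed.
\item An \emph{end} symbol holds an arrow, a checksum $z\in\ZZ_m$ and a list of two elements of $\ZZ_m$. On reading it, the machine overwrites $z$ with $h$, sets $h$ to the first element, and swaps the two elements. It moves in the direction of the arrow, leaving the arrow unchanged.
\end{enumerate}
This machine does not depend on $r$.

Given $r$, put end symbols in cells $0$ and $r$, with their arrows pointing inward. Put inner symbols with rightward arrows between them. Start at cell $0$ with $h$ and both checksums equal to zero, and let all list entries be independent and uniform. The pointer then goes back and forth in sweeps of $r$ steps, each beginning at an end cell. The list entries are only permuted, so no information is lost.

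Let $\Sigma_j$ be the value of $h$ at the end of sweep $j$. It is the sum of one list entry from each of the $r$ cells other than the one where the sweep ends. Sweeps whose indices differ modulo $4$ use disjoint sets of entries.

Consider the first step of sweep $j+1$, for $j\ge3$. The head holds $\Sigma_j$, the distant checksum is $\Sigma_{j-1}$, and the step overwrites $z=\Sigma_{j-2}$. A set of at most $r$ cells that includes the scanned cell omits one of the other $r$ nonblank cells. That cell contributes an entry to $\Sigma_{j-2}$ which occurs in no other list, nor in $\Sigma_{j-1}$ or $\Sigma_j$. So the hypotheses of Lemma~\ref{lem:overwrite} hold, and this step has $\langle q\rangle\ge\ln m$.

All other steps have $q\ge0$, and $\nu=r+1$ stays fixed as $t\to\infty$. Averaging Eq.~\eqref{eq:rate} over the ensemble gives $\eta_r\ge(\ln m)/r$.\qed

\section{Proof of Theorem~\ref{thm:net}}
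\label{app:net}

\subsection{Upper bound}

By linear programming duality, there are numbers $\lambda_B\ge0$, for $|B|\le r$, and $\mu_v\ge0$ such that
\begin{align}
&\mu_v+\sum_{B:v\in\Gamma(B)}\lambda_B\ge1\quad\text{for all }v,\label{eq:cover}\\
&\sum_v\mu_v+\sum_B\lambda_B|\partial B|=\Phi_r(G).\label{eq:value}
\end{align}
Let $P_B$ be the stochastic matrix on $A^B$ obtained by applying the rule with uniformly random symbols in $\partial B$. Fix $\gamma\in(0,1)$, and put $w_B=\sum_{j\ge0}\gamma^juP_B^j$ with $u$ uniform. Then $w_B>0$ and $\gamma w_BP_B\le w_B$. Define
\[
q_B(x)=|\partial B|\ln|A|+\ln\frac{w_B(F(x)_B)}{\gamma\,w_B(x_B)} ,
\]
which depends only on $x_{\Gamma(B)}$. For each $y$,
\[
\sum_{x_{\Gamma(B)}:\,F(x)_B=y_B}e^{-q_B(x)}=\frac{\gamma\,(w_BP_B)(y_B)}{w_B(y_B)}\le1 .
\]
Let $X$ have any distribution, and let $Y=F(X)$. Gibbs' inequality now gives $\langle q_B\rangle\ge S(X_{\Gamma(B)}|Y)$.

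Shearer's inequality~\cite{shearer} states that $S(X)\le\sum_D\alpha_DS(X_D)$ whenever the weights $\alpha_D\ge0$ cover each coordinate with total weight at least $1$. We apply it conditionally on $Y$, with the weights in Eq.~\eqref{eq:cover}. It shows that
\[
q=\sum_B\lambda_Bq_B+\sum_v\mu_v\ln|A|
\]
obeys $\langle q\rangle\ge S(X|Y)=S(X)-S(Y)$. This is Eq.~\eqref{eq:second}, so $q$ is a realization.

With the $r$-body function $U(x)=-\sum_B\lambda_B\ln w_B(x_B)$, Eq.~\eqref{eq:value} gives
\[
q(x)=\Phi_r(G)\ln|A|+\sum_B\lambda_B\ln\frac1\gamma+U(x)-U(F(x)).
\]
Thus $q$ has order $r$. The last two terms telescope along a run, and letting $\gamma\to1$ proves (a).

\subsection{Lower bound}

Choose a rational optimal $\rho$ in Eq.~\eqref{eq:Phi}, and an integer $a\ge1$ such that all $a\rho_v$ are integers. Give each cell $a$ slots, each of which holds an element of $\FF$. Designate $a(1-\rho_v)$ slots of cell $v$ as \emph{kept}, and let $\mathcal K$ be the set of all kept slots.

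We take $F(x)=\mathsf Mx_{\mathcal K}$. The matrix $\mathsf M$ has a row for each slot and a column for each kept slot. An entry is \emph{allowed} if the cell of its row reads the cell of its column. All other entries are zero. We claim that the allowed entries can be chosen so that
\begin{enumerate}
\item[(i)] the square submatrix with rows $\mathcal K$ is invertible;
\item[(ii)] the rows of any $r$ or fewer cells are linearly independent.
\end{enumerate}

Treat the allowed entries as distinct indeterminates. The determinant in (i) is a nonzero polynomial, because its diagonal is allowed. For (ii), fix a set $B$ of at most $r$ cells. Take any subset of their rows, and let $B'\subseteq B$ be the cells to which these rows belong. By Eq.~\eqref{eq:feasible}, the number of columns with an allowed entry in these rows is
\[
a\sum_{v\in\Gamma(B')}(1-\rho_v)\ge a|B'| ,
\]
which is at least the number of rows taken. By Hall's theorem, the rows of $B$ can be matched to distinct columns along allowed entries. Some maximal minor of these rows is therefore a nonzero polynomial.

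The product of the determinant and these minors is a nonzero polynomial over any field, with degree independent of the field. It is nonzero at some point when $|\FF|$ exceeds this degree. This proves the claim.

Let $p'$ be uniform on all configurations, and let $p=Fp'$. By (i), $x_{\mathcal K}$ is uniform under $p$. So $Fp=p=Fp'$ and $S(p)=|\mathcal K|\ln|\FF|$. By (ii), $p'\sim_rp$. Proposition~\ref{prop:dual} shows that every realization of order $r$ obeys
\[
\langle q\rangle_p\ge(an-|\mathcal K|)\ln|\FF|=\Phi_r(G)\ln|A|.
\]
Since $p$ is stationary, this holds at every step, which proves (b).\qed

\section{Lower bounds from sparse codes}
\label{app:codes}

\subsection{Two lemmas}

\begin{lemma}
\label{lem:code}
Let the columns of a matrix form $n$ groups of size $a$, and let each row be permitted to meet certain groups. Suppose that each group shares a permitted row with at most $D$ others, where $D\ge1$. Suppose also that at least $(a+1)|B|$ rows are permitted to meet any set $B$ of at most $r$ groups. Let $0<\epsilon\le1$ and $|\FF|\ge2D^2/\epsilon$. Then there is a matrix over $\FF$, zero outside the permitted positions, in which the columns of any $r$ or fewer groups are linearly independent once at most $\epsilon n$ groups are deleted.
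\end{lemma}

\begin{proof}
Fill the permitted positions independently and uniformly. Call two groups adjacent if they share a permitted row. Call a nonempty connected set $B$ of at most $r$ groups \emph{bad} if some vector in the kernel is nonzero on exactly these groups.

A fixed vector with this support lies in the kernel with probability at most $|\FF|^{-(a+1)|B|}$. So $B$ is bad with probability at most $|\FF|^{-|B|}$. There are at most $nD^{2s}$ connected sets of size $s$, since each is traced by a walk around a spanning tree. The expected number of bad sets is thus at most $n\sum_{s\ge1}(D^2/|\FF|)^s\le\epsilon n$.

Take a matrix with at most $\epsilon n$ bad sets, and delete one group from each. Suppose that a nonzero kernel vector were supported on at most $r$ of the remaining groups. Its restriction to a connected component of its support would also lie in the kernel. That component would be bad, a contradiction.
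\end{proof}

Let $\mathcal C$ be the set of remaining columns. Delete dependent rows to obtain a matrix $\mathsf H$ of full row rank, with row set $\mathcal R$ and the same row space $\mathcal L\subseteq\FF^{\mathcal C}$. Choose a set $\mathcal J\subseteq\mathcal C$ of columns that form an invertible square submatrix. For any bijection $\pi:\mathcal R\to\mathcal J$, define $\Lambda:\FF^{\mathcal C}\to\mathcal L$ by
\begin{equation}
\Lambda(y)_j=\sum_{i\in\mathcal R}\mathsf H_{ij}\,y_{\pi(i)} .
\label{eq:Lambda}
\end{equation}

\begin{lemma}
\label{lem:Lambda}
The map $\Lambda$ permutes $\mathcal L$. If $y$ is uniform on $\mathcal L$, then its coordinates in any $r$ or fewer groups are independent and uniform.
\end{lemma}

\begin{proof}
The restriction $y\mapsto y_{\mathcal J}$ is a bijection from $\mathcal L$ to $\FF^{\mathcal J}$, and Eq.~\eqref{eq:Lambda} maps $\FF^{\mathcal J}$ bijectively to $\mathcal L$. A uniform element of $\mathcal L$ is $\mathsf H^{\top}\xi$ with $\xi$ uniform, and linearly independent columns of $\mathsf H$ give independent uniform coordinates.
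\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}

The boundary of $B$ in $G^2$ lies in $\Gamma(\partial B)$, so it has at most $(\Delta+1)|\partial B|$ cells. The weights in Eq.~\eqref{eq:cover} remain a cover in $G^2$. Hence $\Phi_r(G^2)\le(\Delta+1)\Phi_r(G)$, and the upper bound follows from Theorem~\ref{thm:net}(a).

For the lower bound we may assume that $\epsilon\le1$ and $\Delta\ge1$. Let $a=\lceil4/\epsilon\rceil$ and $A=\FF^a$, and let $\rho$ be optimal for $G$. Assign a group of $a$ columns to each cell. Assign $\lceil a(1-\rho_v)\rceil+1$ rows to cell $v$, and permit them to meet the groups in $\Gamma(\{v\})$. By Eq.~\eqref{eq:feasible}, at least $a|B|+|\Gamma(B)|$ rows may meet a set $B$ of at most $r$ groups. So Lemma~\ref{lem:code} applies with $D=\Delta^2$ and deleted fraction $\epsilon/2$, for a field that depends only on $\Delta$ and $\epsilon$.

Choose $\pi$ from a nonzero term in the determinant of the columns $\mathcal J$, so that $\mathsf H_{i\pi(i)}\ne0$ for all $i$. Whenever $\mathsf H_{ij}\ne0$, the columns $j$ and $\pi(i)$ then belong to cells within distance two. Thus $\Lambda$ defines a network on $G^2$, in which we set the deleted cells to zero.

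Let $p$ and $p'$ be uniform on $\mathcal L$ and on $\FF^{\mathcal C}$, respectively. By Lemma~\ref{lem:Lambda} and linearity, $p'\sim_rp$ and $\Lambda p'=\Lambda p=p$. Proposition~\ref{prop:dual} gives $\eta_r\ge(|\mathcal C|-|\mathcal R|)\ln|\FF|$, and
\[
|\mathcal C|-|\mathcal R|\ge a\Phi_r(G)-\frac{\epsilon an}{2}-2n\ge a\,[\Phi_r(G)-\epsilon n].
\]
This proves the lower bound.\qed

\subsection{Proof of Theorem~\ref{thm:two}}

Call a partial map on integers \emph{monotone} if it is strictly increasing on its domain. Compositions and inverses of monotone maps are monotone. We use the following theorem of Bourgain and Yehudayoff~\cite{by} (see also Theorem 1 of~\cite{dsw}). There are constants $d$ and $\delta>0$ such that, for infinitely many $n$, there are $d$ monotone maps from $[n]$ to $[n]$ under which the images of any set $B$ with $|B|\le n/2$ together contain at least $(1+\delta)|B|$ points.

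Take such an $n\ge8$, and fix $s$ with $(1+\delta)^s\ge4$. By induction on $s$, the images of $B$ under the $d^s$ compositions of $s$ of these maps contain at least $\min\{(1+\delta)^s|B|,\lfloor n/2\rfloor\}$ points. For $|B|\le n/8$ this is at least $4|B|$. Now compose with $i\mapsto\lceil i/2\rceil$, restricted separately to odd and even $i$. We obtain $d'=2d^s$ monotone maps $\psi_l$ from $[n]$ to $[\lceil n/2\rceil]$ with
\[
\Big|\bigcup_l\psi_l(B)\Big|\ge2|B|\qquad\text{for }|B|\le n/8 .
\]

Apply Lemma~\ref{lem:code} with $a=1$, $D=d'^2$, $\epsilon=1/8$ and $r=\lfloor n/8\rfloor$, permitting row $\psi_l(j)$ to meet column $j$. The field does not depend on $n$, and
\[
|\mathcal C\setminus\mathcal J|\ge7n/8-\lceil n/2\rceil\ge n/4 .
\]
This time, let $\pi$ be the increasing bijection. In Eq.~\eqref{eq:Lambda}, the coordinate $y_j$ then contributes only to coordinates of the form $\phi_l(j)$, where $\phi_l=\psi_l^{-1}\circ\pi^{-1}$ is monotone. So $\Lambda(y)$ can be computed by adding, for each $l$ and each $j$ in the domain of $\phi_l$, a multiple $\alpha_{lj}y_j$ to coordinate $\phi_l(j)$. If several maps join the same two coordinates, we give the coefficient to one of them and zero to the others. Coordinates outside $\mathcal C$ are held at zero.

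The machine uses $n$ cells between two end markers on each tape. Cell $j$ of the first tape holds $y_j$, the coefficients $\alpha_{lj}$, and flags that say whether $j$ lies in $\mathcal C\setminus\mathcal J$ and in the domain of each $\phi_l$. Cell $j$ of the second tape holds an accumulator, initially zero, and flags that say whether $j$ lies in the image of each $\phi_l$. The machine repeats the following round, rewinding its pointers after each pass.
\begin{enumerate}
\item Pass over the first tape, and set $y_j=0$ for each $j\in\mathcal C\setminus\mathcal J$.
\item Make one pass for each $l$. Repeatedly advance the first pointer to the next cell in the domain of $\phi_l$ and the second pointer to the next cell in its image, and add $\alpha_{lj}y_j$ to the accumulator. Monotonicity ensures that $j$ is paired with $\phi_l(j)$.
\item Pass over both tapes, replace each $y_j$ by the corresponding accumulator, and reset the accumulators.
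\end{enumerate}
The alphabet and the head states do not depend on $n$. Since $\Lambda$ reads only $y_{\mathcal J}$, a round maps $y$ to $\Lambda(y)$. It takes at most $C_0n$ steps for a constant $C_0$, and the pointer movements do not depend on $y$.

Let $y$ be uniform on $\mathcal L$. By Lemma~\ref{lem:Lambda}, every run is periodic and $y$ is uniform on $\mathcal L$ at the start of each round. During the first pass, the only random parts of the configuration are the coordinates of $y$ that have not yet been erased. Each is in its own cell, and any $\lfloor n/8\rfloor$ of them are independent and uniform. Lemma~\ref{lem:overwrite} therefore applies to each of the at least $n/4$ erasures. Since $q\ge0$ on the other steps, the theorem holds with $\kappa=\ln|\FF|/(4C_0)$.\qed

\section{Proof of Theorem~\ref{thm:hidden}}
\label{app:hidden}

In this appendix entropies are in bits. On the inputs that we use, the path of the pointer is bounded and is not random. Each step thus acts on a definite set of registers, and we may discard all but finitely many registers.

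\subsection{The cost of forgetting}

Let $Z=(Z_{\rm in},Z_{\rm rest})$ and $Z'=(Z_{\rm out},Z_{\rm rest})$ be the registers before and after a step, where $Z_{\rm rest}$ denotes the registers on which the step does not act. Define
\[
\sigma=I(Z_{\rm in};Z_{\rm rest}\,|\,Z_{\rm out})\ge0 .
\]
Given $Z_{\rm in}$, the output $Z_{\rm out}$ is independent of $Z_{\rm rest}$. Hence $\sigma=S(Z_{\rm rest}|Z_{\rm out})-S(Z_{\rm rest}|Z_{\rm in})$, which is the modularity cost of~\cite{boyd}. The expected heat of the step, in units of $kT\ln2$, is at least
\begin{equation}
S(Z_{\rm in})-S(Z_{\rm out})=\sigma+S(Z)-S(Z').
\label{eq:modular}
\end{equation}

\begin{lemma}
\label{lem:forget}
Let $Y$ be a function of $Z'$, and let $X$ be a set of registers that includes all those on which the step acts. Then $S(Y|Z'_X)\le S(Y|Z_X)+\sigma$.
\end{lemma}

\begin{proof}
Write $Z_X=(Z_{\rm in},V)$ and $Z'_X=(Z_{\rm out},V)$, where $V$ is part of $Z_{\rm rest}$. Then
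\begin{align*}
S(Y|Z'_X)&=S(Y|Z'_X,Z_{\rm in})+I(Y;Z_{\rm in}|Z_{\rm out},V)\\
&\le S(Y|Z_X)+I(Z_{\rm rest};Z_{\rm in}|Z_{\rm out},V).
\end{align*}
By the chain rule, the last term is at most $\sigma$.
\end{proof}

\subsection{The machine and its inputs}

The tape holds a list of commands with a cursor, followed by a work zone of $n$ cells and an end marker. Each work cell holds a data bit and may be marked. The machine reads the command at the cursor and advances the cursor cyclically. It then executes the command in one rightward pass over the work zone, and returns in one leftward pass. The commands are:
\begin{enumerate}
\item \textsc{mark}: mark every work cell.
\item \textsc{halve}: remove every second mark, keeping the first.
\item \textsc{write}~$\beta$, for $\beta\in\{0,1\}$: write $\beta$ in each marked cell and move each mark one cell to the right, dropping a mark that leaves the zone.
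\end{enumerate}
A fixed finite set of head states suffices, and the path of the pointer does not depend on the bits $\beta$.

Given $b$ and $R$, let $g$ be a power of two with $320\,bR\le g<640\,bR$. Put $J=2b+1$, $L_j=g^j$ and $n=L_J$. The command list consists of stages $j=J-1,J-2,\dots,0$, in this order. Stage $j$ has one \textsc{mark}, then $\log_2L_j$ \textsc{halve} commands, and then $L_j$ \textsc{write} commands. The bits of the latter form a uniformly random word $Y_j$, chosen independently for each $j$. The work zone starts with zeros and no marks.

Stage $j$ has at most $2L_j$ commands, and it fills the work zone with copies of $Y_j$. The commands are never altered. So the machine loses no information, and each $Y_j$ is at all times a function of the registers. One traversal of the list, which we call a round, takes $O(n^2)$ steps.

\subsection{The heat of one round}

Let $\Sigma$ be the sum of $\sigma$ over the steps of a round, and let $\hat Z$ denote the registers at its end. We show that $\Sigma>n/8$.

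Let $\mathcal X_j$ be the partition of the work zone into intervals of length $L_j$. Fix $j<J$ and $X\in\mathcal X_j$. At the end of stage $j$, the registers of $X$ determine $Y_j$. The number $k_j$ of commands left in the round obeys $k_j\le2\sum_{i<j}L_i\le4L_j/g$.

Call a step \emph{interior} to $X$ if all the cells on which it acts lie in $X$. Let $\Sigma_X$ be the sum of $\sigma$ over such steps in the round. We follow the entropy of $Y_j$ conditioned on the registers of $X$ and of the head, from the end of stage $j$ onward. By Lemma~\ref{lem:forget}, interior steps raise it by at most $\Sigma_X$ in total.

Each command contains at most two stretches of interior steps, so the other steps form at most $2k_j+1$ stretches. Among the registers on which we condition, such a stretch can alter only the head and the $2R$ cells at each end of $X$. It therefore raises the conditional entropy by at most $(4R+1)b$. Dropping the head from the conditioning at the end costs at most $b$ more. For $k_j\ge1$ this gives
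\[
S(Y_j|\hat Z_X)\le\Sigma_X+20\,k_jRb\le\Sigma_X+L_j/4 .
\]
For $k_j=0$ the left side is zero. A step is interior to at most one $X\in\mathcal X_j$, and $S(Y_j)=L_j$. Hence
\begin{equation}
\sum_{X\in\mathcal X_j}I(Y_j;\hat Z_X)\ge\frac{3n}{4}-\Sigma .
\label{eq:remember}
\end{equation}

Put $E_j=\sum_{X\in\mathcal X_j}S(\hat Z_X)$. For each $X^+\in\mathcal X_{j+1}$, subadditivity of entropy gives
\[
S(\hat Z_{X^+})\le S(Y_j)+\sum_{X\in\mathcal X_j,\ X\subseteq X^+}S(\hat Z_X|Y_j).
\]
Summing over $X^+$ and using Eq.~\eqref{eq:remember}, we find
\[
E_{j+1}\le E_j+\frac ng-\frac{3n}{4}+\Sigma .
\]
If $\Sigma\le n/8$, then $E_{j+1}\le E_j-n/2$ for all $j<J$. Since $E_0\le bn$ and $J=2b+1$, this would give $E_J<0$, which is impossible.

Thus $\Sigma>n/8$ in every round. When Eq.~\eqref{eq:modular} is summed over the steps, the terms $S(Z)-S(Z')$ telescope to a bounded quantity. The long-run heat per step is therefore at least $\kappa\,kT/n$ for an absolute constant $\kappa>0$. Finally, $n=g^J<(640\,bR)^{2b+1}$.\qed

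\end{document}
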